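# The nonparametric limit of reference posteriors in polynomial exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jeffreys' prior is the reference prior for an exponential family whose dimension $p$ grows slowly with the sample size $n$. We find the inference it produces when the families fill out a nonparametric model. For log-polynomial densities on a convex body $K$ and every $p=o(n)$, the posterior of each moment has the same leading bias and fluctuations as under a Dirichlet process prior of mass $p/2$. For every positive true density, the base distribution is the equilibrium measure $\mu_K$ of potential theory. Unless the truth is $\mu_K$, credible intervals for moments therefore lose their coverage at $p\asymp\sqrt n$, and the posterior is inconsistent when $p$ is a small multiple of $n$. No two-group reference prior removes the bias. If $K$ is an interval and the data come from a smaller set $S$, the base distribution becomes $(\mu_K+\mu_S)/2$. For $p\gtrsim\sqrt n$, a posterior draw then has about $p\mu_K(J)/4$ exponentially tall spikes in each interval $J$ away from $S$.

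**AMS 2000 subject classifications:** Primary 62F15; secondary 62G20, 31A15.

**Keywords and phrases:** Objective prior, increasing dimension, Dirichlet process, equilibrium measure, posterior normality.

**Contents**

1. Introduction
2. Setting and assumptions
3. Statements of results
4. Examples
5. Discussion
6. Appendix A: Posterior normality
7. Appendix B: Identification of the base distribution
8. Appendix C: Useful lemmas

## 1. Introduction

Bernardo (1979) proposed choosing a prior to maximize the mutual information between parameter and data, and reporting the resulting reference posterior. In smooth models of fixed dimension this leads to Jeffreys' prior; see Clarke and Barron (1994). Berger and Bernardo (1989) developed the construction for nuisance parameters.

Clarke and Ghosal (2010) showed that Jeffreys' prior keeps the reference property on bounded subsets of an exponential family whose dimension $p$ grows like a small power of $n$. They placed this result between the parametric theory and the largely missing nonparametric one, and they left the merit of Jeffreys' prior in high dimensions unsettled. A basic question remains. When the families grow until they approximate every density, which nonparametric prior does reference analysis imitate, and is that prior noninformative?

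We answer this for the maximum entropy densities with prescribed moments, studied for instance by Barron and Sheu (1991). The reference posterior acts as though $p/2$ observations had been added to the sample. If $K$ is the sample space and $S$ is the support of the true distribution, the added observations have distribution
$$\rho^*=\tfrac12(\mu_K+\mu_S),$$
where $\mu$ denotes the equilibrium measure. We prove this in every dimension when $S=K$, and on an interval when $S$ has gaps. The true density need not be smooth or belong to any of the families, and the parameter space is not truncated.

Several earlier results are related. For the multinomial, Jeffreys' prior adds half an observation to each cell, and Berger et al. (2015) discuss the harm this does. In generalized linear models the added observations are weighted by leverages (Firth, 1993). Chen et al. (2008) expand the Fisher determinant over subsets of design points. Abbott and Machta (2023) show, mainly numerically, that Jeffreys' prior can be severely biased in models with many weakly identified parameters.

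The arcsine law, which is $\mu_K$ for an interval, is the limit of uniformly distributed moment sequences (Chang et al., 1993). Equilibrium measures are also the limits of optimal polynomial designs (Bloom et al., 2010), and of the leverages of a fixed regular measure (Berman et al., 2011). Under a posterior, however, the density changes with $n$ and its logarithm can be exponentially large. The distinction matters: when there are gaps, the fixed-measure theory suggests either $\mu_K$ or $\mu_S$, and both are wrong.

On posterior normality, Katsevich (2023) treats the whole parameter when the truth is in the model and $p^2/n$, times a model-dependent factor, is small. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) treat functionals of smooth densities under regularizing priors. Our normal approximation comes from integrating by parts in the posterior. This device goes back to Diaconis and Ylvisaker (1979), and Rosa (2026) develops it for semiparametric problems. It reduces the problem to locating the added observations, which is the new part of this paper.

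For full support we locate them with the equidistribution theorem of Berman et al. (2011). For gaps we compute Jeffreys volumes on the scale $e^{p^2}$, familiar from the zeros of random polynomials (Zeitouni and Zelditch, 2010). The key step shows that, on this scale, Jeffreys volume counts the distinguishable positions of narrow spikes.

Section 2 gives the setting and Section 3 the results. Section 4 has three examples and Section 5 discusses what remains open. Appendices A and B contain the proofs, and Appendix C states the known results we use.

We write $Pg=\int g\,dP$, $\|g\|_A=\sup_A|g|$ and $x_\pm=\max(\pm x,0)$. The Lebesgue measure of $A$ is $|A|$. Positive constants $c,C$ may change from line to line.

## 2. Setting and assumptions

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\nu$ be a probability measure on $K$ whose Lebesgue density is bounded above and away from zero. Let $\mathcal V$ be the space of polynomials of degree at most $k=k_n\to\infty$. List its monomials as $T_0=1,T_1,\dots,T_p$, and put $N=p+1$. The model consists of the distributions $P_\theta$ with $\nu$-densities
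$$f_\theta=e^{V_\theta},\qquad V_\theta=\sum_{j=1}^p\theta_jT_j-\psi(\theta),\qquad \theta\in\mathbb R^p .$$
The Fisher information is $F=\psi''$. Jeffreys' prior $\Pi_J(d\theta)=\sqrt{\det F(\theta)}\,d\theta$, as a measure on densities, does not depend on the basis.

The data $X_1,X_2,\dots$ are IID from $P_0$, with empirical distribution $\mathbb P_n$. With $\ell(\theta)=\mathbb P_nV_\theta$, the *reference posterior* is
$$\Pi_n(d\theta)=\frac{e^{n\ell(\theta)}\,\Pi_J(d\theta)}{m_n},\qquad m_n=\int e^{n\ell}\,d\Pi_J .$$
When $m_n<\infty$, it is the limit as $M\to\infty$ of the posteriors from Jeffreys' prior on $\{\|\theta\|\le M\}$. The *flat posterior* uses $d\theta$ in place of $\Pi_J$. Posterior expectation is written $\mathrm E_n$, and $o_\Pi(1)$ denotes a term tending to zero in posterior probability.

For $y=(y_0,\dots,y_p)\in K^N$, let $\Delta(y)=\det[T_i(y_j)]$ and $D_K=\max_y|\Delta(y)|$. Since $\det F$ is the Gram determinant of $T_0,\dots,T_p$ in $L_2(P_\theta)$, Andréief's identity gives
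$$\det F(\theta)=\frac1{N!}\int\Delta(y)^2\,P_\theta^N(dy). \tag{2.1}$$
Let $Q_\theta$ be the probability measure proportional to $\Delta^2\,dP_\theta^N$. The law $\rho_\theta$ of $y_0$ under $Q_\theta$ is the *leverage distribution*.

The *equilibrium measure* $\mu_K$ is the weak limit, as $k\to\infty$, of the empirical distributions of maximizers of $|\Delta|$; see Lemma 8.3. It depends only on $K$. For measures on the line, put
$$U^\lambda(z)=\int\log|z-x|\,\lambda(dx),\qquad \mathcal E(\lambda)=-\int U^\lambda d\lambda .$$
For a finite union $S$ of closed intervals, $\mu_S$ is the probability measure on $S$ minimizing $\mathcal E$. The Green function $u_S=U^{\mu_S}+\mathcal E(\mu_S)$ is continuous on $\mathbb C$, zero on $S$, and positive elsewhere.

We use one of two conditions on $P_0$.

**Condition FS: [Full Support]** $P_0$ has a $\nu$-density that is positive on $K$. In this case $S=K$.

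**Condition GS: [Gaps in the Support]** $K=[-1,1]$, and $S\subsetneq K$ is a finite union of nondegenerate closed intervals. The $\nu$-density $f_0$ of $P_0$ is positive on $S$ and zero elsewhere, and $\int f_0\log f_0\,d\nu<\infty$.

In both cases $\rho^*=(\mu_K+\mu_S)/2$ and $\sigma^2(g)=\mathrm{Var}_{P_0}(g)$.

## 3. Statements of results

### 3.1. No nuisance parameters

**Theorem 3.1.** *Assume FS or GS, and $p/n\to0$. Put $r_n=n^{-1/2}+p/n$. Let $g$ be a polynomial or, more generally, a continuous function with $\inf_{q\in\mathcal V}\|g-q\|_K=o(r_n)$. Almost surely, the reference posterior is proper for large $n$, and*
$$P_\theta g=\mathbb P_ng+\frac p{2n}\,(\rho^*g-P_0g)+\frac{Z_n}{\sqrt n}+r_n\,o_\Pi(1), \tag{3.1}$$
*where the posterior law of $Z_n$ converges weakly to $N(0,\sigma^2(g))$.*

Under a Dirichlet process prior with base measure $\frac p2\rho^*$ (Ferguson, 1973), the posterior mean of $Pg$ is
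$$\frac{n\mathbb P_ng+\frac p2\rho^*g}{n+\frac p2},$$
and its posterior variance is $(\sigma^2(g)+o(1))/n$. These are the centering and the variance in (3.1).

**Corollary 3.2.** *Under the same assumptions, let $g$ be a nonconstant polynomial and $Y=\sqrt n(P_\theta g-\mathbb P_ng)$.*

*(i) If $p/\sqrt n\to c\in[0,\infty)$, the reference posterior law of $Y$ converges almost surely, in total variation, to $N\big(\frac c2(\rho^*g-P_0g),\sigma^2(g)\big)$.*

*(ii) If $p/\sqrt n\to\infty$ and $\rho^*g\neq P_0g$, the coverage of equal-tailed credible intervals for $P_\theta g$, at any fixed level, tends to zero.*

*(iii) The flat posterior law of $Y$ converges almost surely, in total variation, to $N(0,\sigma^2(g))$ for every $p=o(n)$.*

So, unless $P_0=\rho^*$, the condition $p^2/n\to0$ is necessary and sufficient for all moments to have asymptotically correct credible intervals. When $p$ is proportional to $n$, the added observations change the limit itself.

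**Theorem 3.3.** *Suppose $p/n\to\gamma>0$.*

*(i) Assume FS and $P_0\ne\mu_K$. There is $\gamma_0>0$, depending on $P_0$, such that for $\gamma<\gamma_0$ the reference posterior is almost surely eventually proper and not weakly consistent.*

*(ii) Let $K=[-1,1]$, and let $P_0$ be any distribution on $K$ with $P_0\ge\alpha\mu_K$ for some $\alpha>\gamma/2$. Almost surely, the reference posterior is eventually proper and concentrates, in the weak topology, at*
$$\frac{2P_0+\gamma\mu_K}{2+\gamma}.$$

The next result describes what happens in the gaps.

**Theorem 3.4.** *Assume GS, $p/n\to0$ and $n=\mathcal O(p^2)$. Let $\Gamma=\int u_S\,d\mu_K>0$. Let $J\subset K\setminus S$ be a closed interval and $0\le a<\frac14\min_Ju_S$. The following hold almost surely.*

*(i) $\displaystyle\log\frac{m_n}{\prod_{i\le n}f_0(X_i)}=\Big(\frac\Gamma{16}+o(1)\Big)p^2$.*

*(ii) $\mathrm E_n|\rho_\theta g-\rho^*g|\to0$ for each continuous $g$.*

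*(iii) The set $\{x\in J:f_\theta(x)>e^{ap}\}$ has $\big(\frac14\mu_K(J)+o_\Pi(1)\big)p$ connected components.*

*(iv) $P_\theta(J)=\big(\frac14\mu_K(J)+o_\Pi(1)\big)p/n$.*

Thus a posterior draw has a number of near-atoms proportional to $p$ in a region with no data. The mass in that region amounts to one observation per spike. Part (i) also reverses the usual dimension penalty: Jeffreys volume now rewards dimension, at the rate $p^2$.

*Sketch of proof of Theorem 3.1.* Integration by parts gives (3.1) with $\rho_\theta$ in place of $\rho^*$. Under FS, the likelihood keeps $\det F$ close enough to its maximum that configurations drawn from $Q_\theta$ nearly maximize $|\Delta|$. Hence $\rho_\theta\approx\mu_K$.

Under GS, $V_\theta$ may be exponentially negative in the gaps and still rise to narrow spikes there. A spike of width $w$ has about $1/w$ distinguishable positions, so narrow spikes are favored. Each spike uses two zeros of $V_\theta$, and this widens the others. If these zeros have distribution $p\lambda$, the logarithm of the Jeffreys volume is about
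$$\frac{p^2}4\Big(\int u_S\,d\lambda-\|\lambda\|_G^2\Big)=\frac{p^2}4\Big(\frac\Gamma4-\big\|\lambda-\tfrac12\mu_K\big\|_G^2\Big),$$
where $\|\cdot\|_G^2$ is Green energy outside $S$. The maximizer is $\lambda=\mu_K/2$ in the gaps, which explains the factor $1/2$ in $\rho^*$. Complete proofs are in Appendices A and B.

### 3.2. Nuisance parameters present

Let the parameter of interest be $\tau=P_\theta g$ for a nonconstant polynomial $g$. The two-group construction of Berger and Bernardo (1989) gives the nuisance parameter its conditional Jeffreys prior for each $\tau$. The efficient information for $\tau$ is $1/\mathrm{Var}_\theta(g)$, so the resulting prior has the form
$$h_n(\tau)\,\mathrm{Var}_\theta(g)^{1/2}\,\Pi_J(d\theta). \tag{3.2}$$
Here $h_n$ depends on the compact sets used in the construction. We allow it to be any nonnegative measurable function.

**Theorem 3.5.** *(i) Suppose $p/\sqrt n\to c\in(0,\infty)$. Let $P_0$ and $P_1$ satisfy FS, with $P_0g=P_1g\ne\mu_Kg$ and with different variances $\sigma_0^2,\sigma_1^2$ for $g$. There is no sequence of priors (3.2) for which, under both $P_i$, the posterior law of $Y$ tends to $N(0,\sigma_i^2)$ in total variation in probability.*

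*(ii) Assume FS or GS. With the prior $\mathrm{Var}_\theta(g)^{1/2}d\theta$, the posterior law of $Y$ converges almost surely, in total variation, to $N(0,\sigma^2(g))$ for every $p=o(n)$.*

The prior in (ii) conditions in the opposite order, as in Corollary 3.5 of Clarke and Ghosal (2010). It combines the unnormalized Jeffreys prior for $\tau$ given the other natural parameters with Lebesgue measure for those parameters.

## 4. Examples

### 4.1. An interval

Let $K=[-1,1]$, so that $\mu_K(dx)=dx/(\pi\sqrt{1-x^2})$. Let $P_0=\nu$ be uniform. Then every model is correct, with $\theta_0=0$. For $g(x)=x^2$ we have $\mu_Kg=1/2$, $P_0g=1/3$ and $\sigma^2(g)=4/45$. The posterior is displaced by about $p/(12n)$. When $p\sim c\sqrt n$, this is $\sqrt5\,c/8$ standard errors.

### 4.2. A ball

For the unit ball in $\mathbb R^d$, $\mu_K$ has density proportional to $(1-\|x\|^2)^{-1/2}$ (Bedford and Taylor, 1986). If $P_0$ is uniform and $g(x)=\|x\|^2$, the leading displacement is
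$$\frac p{2n}\Big(\frac d{d+1}-\frac d{d+2}\Big).$$
Since $p\sim k^d/d!$, coverage is lost at degree $k\asymp n^{1/(2d)}$.

### 4.3. An overstated range

Let $K=[-1,1]$ and let $P_0$ be uniform on $S=[-\frac12,\frac12]$. Then $\mu_K(K\setminus S)=2/3$. In the regime of Theorem 3.4, a posterior draw has at least $(1/6-o_\Pi(1))p$ spikes outside $S$. The second moment is displaced by about $11p/(96n)$. Had $S$ been declared the sample space, the displacement would have been about $p/(48n)$.

## 5. Discussion

Maximizing information at each finite stage does not give a noninformative analysis in the limit. For moments, it gives the analysis of a Dirichlet process whose weight grows like $p/2$. The center of that process is fixed by the geometry of $K$ and $S$. The carrier $\nu$, which looks like the natural prior guess, plays no part. By Theorem 3.5, choosing the marginal prior of the parameter of interest does not cure this. A flat prior on the natural parameters does, at least for moments.

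Three cases remain open here. We have not treated gaps when $d\ge2$, where a density can concentrate on curves and surfaces as well as points. For $p/n\to\gamma>0$, we have identified the limit only under the condition in Theorem 3.3(ii). Finally, Theorem 3.5 does not cover reference priors with more than two ordered groups.

## 6. Appendix A: Posterior normality

**Lemma 6.1.** *Let $\beta\in\{0,\frac12\}$, and suppose the posterior density $\pi\propto e^{n\ell}(\det F)^\beta$ is proper. For $g\in\mathcal V$, put $Y=\sqrt n(P_\theta g-\mathbb P_ng)$ and define $Z$ by*
$$P_\theta g=\mathbb P_ng+\frac{\beta N}n(\rho_\theta g-P_\theta g)+\frac Z{\sqrt n}. \tag{6.1}$$
*There is a function $e(\theta)$ with $|e|\le N\|g\|_K^2/n$ such that, for every $\phi\in C^1(\mathbb R)$,*
$$\mathrm E_n[Z\phi(Z)]=\mathrm E_n[\phi'(Z)(\mathrm{Var}_\theta(g)+e)], \tag{6.2}$$
$$\mathrm E_n[Z\phi(Y)]=\mathrm E_n[\phi'(Y)\mathrm{Var}_\theta(g)]. \tag{6.3}$$
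*In particular, $\mathrm E_nZ=0$ and $\mathrm E_nZ^2\le(1+N/n)\|g\|_K^2$.*

*Proof.* The tilt $f_\theta\mapsto f_\theta e^{tg}/P_\theta e^{tg}$ is a translation of $\theta$. Let $\partial$ be the derivative along it. By (2.1), the tilt changes $\log\det F$ by
$$\log Q_\theta e^{t\sum_jg(y_j)}-N\log P_\theta e^{tg}.$$
Hence $\partial\log\det F=N(\rho_\theta g-P_\theta g)$ and $\partial\log\pi=-\sqrt nZ$.

Let $(q_i)$ be a basis of $\mathcal V$ orthonormal in $L_2(P_\theta)$. The first term in the display equals $\log\det[P_\theta(q_iq_je^{tg})]$. Its second derivative at zero is a variance, and it equals
$$\sum_iP_\theta(q_i^2g^2)-\sum_{i,j}\{P_\theta(q_iq_jg)\}^2\le N\|g\|_K^2.$$
So $|\partial^2\log\det F|\le N\|g\|_K^2$. This gives $\partial Z=\sqrt n(\mathrm{Var}_\theta(g)+e)$, while $\partial Y=\sqrt n\,\mathrm{Var}_\theta(g)$.

The functions $Y,Z,\partial Y,\partial Z$ are bounded in $\theta$. Therefore $\partial(\pi\phi(Z))$ and $\partial(\pi\phi(Y))$ integrate to zero, which gives (6.2) and (6.3). For the last claim take $\phi=1$ and $\phi(z)=z$. □

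*Proof of Theorem 3.1.* Propriety follows from Lemmas 7.1 and 8.2. Fix a data sequence with $\mathbb P_n\to P_0$ weakly. By Lemma 6.1, $P_\theta q=P_0q+o_\Pi(1)$ for each polynomial $q$, and hence for each continuous $q$.

Apply the lemma to a best approximation $g_n\in\mathcal V$ of $g$, and call the resulting variable $Z_n$. We have $\mathrm E_n|\mathrm{Var}_\theta(g_n)-\sigma^2(g)|\to0$. By (6.2), the posterior characteristic function of $Z_n$ satisfies
$$\chi_n'(t)=-t\sigma^2(g)\chi_n(t)+o(1)$$
uniformly on bounded sets. So $Z_n$ converges in law to $N(0,\sigma^2(g))$. This argument applies to both values of $\beta$.

By (6.1), it remains to show that $(p/n)\,\mathrm E_n|\rho_\theta g-\rho^*g|=o(r_n)$. Under FS this follows from Proposition 7.3. Under GS, for each integer $j$, apply Theorem 3.4(ii) along the indices with $p\ge\sqrt n/j$. For the other indices, $p/n\le r_n/j$. □

*Proof of Corollary 3.2.* Part (ii) and weak convergence in (i) follow from (3.1). Weak convergence in (iii) holds because $Y=Z$ when $\beta=0$.

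For total variation, consider the measure $A\mapsto\mathrm E_n[\mathrm{Var}_\theta(g)1\{Y\in A\}]$. By (6.3), it has a density whose total variation is at most $\mathrm E_n|Z|=\mathcal O(1)$. A tight, bounded family of such densities is relatively compact in $L_1$, so weak convergence implies $L_1$ convergence. The measure differs in norm from $\sigma^2(g)$ times the law of $Y$ by $o(1)$, and $\sigma^2(g)>0$. □

*Proof of Theorem 3.5.* The factor $\mathrm{Var}_\theta(g)^{1/2}$ is bounded and tends to a positive constant in posterior probability. Including it changes the flat or reference posterior by $o(1)$ in total variation. This proves (ii), and it extends Corollary 3.2(i) to the prior (3.2) with $h_n\equiv1$.

Suppose (i) fails. Put $\tau_0=P_0g$ and $b=\frac c2(\mu_Kg-\tau_0)\neq0$. Along a subsequence, choose for each $i$ samples on which both normal approximations hold and $\sqrt n(\mathbb P_ng-\tau_0)$ has a finite limit $z_i$.

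The posterior density of $u=\sqrt n(\tau-\tau_0)$ then tends in $L_1$ to that of $N(z_i+b,\sigma_i^2)$ without the factor $h_n$, and to that of $N(z_i,\sigma_i^2)$ with it. Along a further subsequence the densities converge almost everywhere. Dividing them gives
$$\frac{h_n(\tau_0+u/\sqrt n)}{h_n(\tau_0+u'/\sqrt n)}\to\exp\{-b(u-u')/\sigma_i^2\}$$
for almost every $(u,u')$ and for both $i$. This is impossible. □

## 7. Appendix B: Identification of the base distribution

### 7.1. Bounds from the likelihood

Let $\delta_n=\sup_{q\in\mathcal V}|\mathbb P_n(q>0)-P_0(q>0)|$. If $p/n\to0$, Lemma 8.2 gives $\delta_n\le(N/n)^{1/4}$ for all large $n$, almost surely.

By the Markov inequality in Lemma 8.1, $V_\theta$ is within $1$ of its maximum over $S$ on a set of measure at least $c\{k^2(1+\|V_\theta\|_S)\}^{-d}$. Since $\int e^{V_\theta}d\nu=1$,
$$\max_SV_\theta\le C\log k+d\log(1+\|V_\theta\|_S). \tag{7.1}$$
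The same holds with $K$ in place of $S$.

**Lemma 7.1.** *Assume FS or GS. Consider any samples in $S$ with $\delta_n\le\bar\delta_n\to0$. There are numbers $1\le B_n=e^{o(k)}$, depending on the samples only through $\bar\delta_n$, such that for large $n$,*
$$\|V_\theta\|_S\le B_n(1+\ell(\theta)_-)\quad\text{for all }\theta. \tag{7.2}$$
*In particular, the flat and reference posteriors are proper.*

*Proof.* If $W\in\mathcal V$ is nonnegative on $S$, then $P_0(W>k\,\mathbb P_nW)\le1/k+\bar\delta_n$. Lebesgue measure on $S$ is absolutely continuous with respect to $P_0$. So this subset of $S$ has measure $o(1)$, uniformly in $W$. The Remez inequality gives
$$\|W\|_S\le e^{o(k)}\,\mathbb P_nW. \tag{7.3}$$
Take $W=M-V_\theta$, where $M=\max_SV_\theta\ge\ell$. By (7.1),
$$\|V_\theta\|_S\le e^{o(k)}(M_++\ell_-)\le e^{o(k)}\big(1+\|V_\theta\|_S^{1/2}+\ell_-\big),$$
and (7.2) follows. For fixed $k$, $\det F$ is bounded and $\|V_\theta\|_S\ge c_k\|\theta\|$, which gives propriety. □

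### 7.2. Full support

**Lemma 7.2.** *(a) If $V_\theta\ge-o(k)$ outside a subset of $K$ of measure $o(1)$, then $\sqrt{\det F(\theta)}\ge e^{-o(kN)}D_K$.*

*(b) Suppose both posteriors are proper and*
$$m_n\ge e^{-o(kN)}D_K\int e^{n\ell}d\theta. \tag{7.4}$$
*Then $\mathrm E_n|\rho_\theta g-\mu_Kg|\to0$ under the reference posterior, for each continuous $g$.*

*Proof.* (a) If $q\in\mathcal V$ and $P_\theta q^2=1$, then $q^2f_\theta\le k$ outside a set of $\nu$-measure $1/k$. The Remez inequality gives $\|q\|_K\le e^{o(k)}$. For an orthonormal basis $(q_i)$,
$$|\Delta(y)|=\sqrt{\det F}\,|\det[q_i(y_j)]|\le\sqrt{\det F}\,N!\,e^{o(kN)},$$
and $\log N!=o(kN)$.

(b) Let $\mathcal Y=\{y:|N^{-1}\sum_jg(y_j)-\mu_Kg|>\epsilon\}$. By Lemma 8.3, $|\Delta|\le e^{-ckN}D_K$ on $\mathcal Y$ for large $k$. By (2.1),
$$Q_\theta(\mathcal Y)\sqrt{\det F}\le\sqrt{Q_\theta(\mathcal Y)\det F}\le e^{-ckN}D_K .$$
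Integrating against $e^{n\ell}d\theta$ and using (7.4) gives $\mathrm E_nQ_\theta(\mathcal Y)\to0$. □

**Proposition 7.3.** *Assume FS. Along any sequence of samples with $k\to\infty$, $N/n\to0$ and $\delta_n\to0$, we have $\mathrm E_n|\rho_\theta g-\mu_Kg|\to0$ for each continuous $g$.*

*Proof.* The function $\ell$ is concave and $\ell(0)=0$, so $\ell(\theta)/2\le\ell(\theta/2)$. Hence
$$\int_{\{\ell<-1\}}e^{n\ell}d\theta\le e^{-n/2}\int e^{n\ell(\theta/2)}d\theta=e^{-n/2}2^p\int e^{n\ell}d\theta .$$
So the flat posterior concentrates on $\{\ell\ge-1\}$.

On this set, (7.1) and (7.2) give $\max_KV_\theta\le\epsilon_nk$ for some $\epsilon_n\to0$ with $\epsilon_nk\ge1$. Then $\mathbb P_n(V_\theta)_-\le2\epsilon_nk$, and
$$P_0(V_\theta<-\sqrt{\epsilon_n}\,k)\le2\sqrt{\epsilon_n}+\delta_n .$$
Thus Lemma 7.2(a) applies uniformly on $\{\ell\ge-1\}$, and (7.4) holds. □

*Proof of Theorem 3.3.* (i) Choose a polynomial $g$ with $\mu_Kg\neq P_0g$. By Lemma 7.1 and Proposition 7.3, arguing by contradiction, there is $\eta>0$ with the following property. Whenever $1/k$, $N/n$ and $\delta_n$ are below $\eta$, the posterior is proper and
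$$|\mathrm E_n\rho_\theta g-\mu_Kg|\le\tfrac12|\mu_Kg-P_0g|.$$
For small $\gamma$ these conditions hold eventually, almost surely, by Lemma 8.2. Since $\mathrm E_nZ=0$,
$$\mathrm E_nP_\theta g=\frac{2n\mathbb P_ng+N\,\mathrm E_n\rho_\theta g}{2n+N},$$
which stays away from $P_0g$.

(ii) Regard each observation as drawn from $\mu_K$ with probability $\alpha$, and let $x_1,x_2,\dots$ be the successive draws of this kind. Almost surely, for large $n$, the sample contains $x_1,\dots,x_s$ with $s=\lceil p/2\rceil+1$.

On $K$ we have $U^{\mu_K}=-\log2$, and $\int|t-x|^{-1/4}\mu_K(dx)$ is bounded in $t$. Chernoff's bound, conditionally on $x_j$, and the Borel–Cantelli lemma give
$$\min_j\prod_{i\ne j}|x_j-x_i|\ge2^{-s}e^{-o(s)}.$$
Weak convergence of the empirical distribution, with the logarithm truncated below, gives $\prod_{i\neq j}|t-x_i|\le2^{-s}e^{o(s)}$ uniformly in $j$ and $t\in K$. So the Lagrange polynomials of these nodes are at most $e^{o(p)}$ on $K$. Also $\min_j(1-x_j^2)\ge s^{-8}$ eventually.

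By the Markov–Lukács theorem, any $W\in\mathcal V$ that is nonnegative on $K$ equals $A^2+(1-x^2)B^2$ with $\deg A,\deg B<s$. Interpolating $A$ and $B$ proves (7.3) with $S=K$. Hence (7.2) and propriety hold, and $\sup\ell=o(p)$ by (7.1).

Let $y$ maximize $|\Delta|$. The linear map $\theta\mapsto(V_\theta(y_j)-V_\theta(y_0))_{j\ge1}$ has determinant $\pm D_K$. So $\{\|V_\theta\|_K\le t\}$ has volume at most $(4t)^p/D_K$. Summing over the levels of $\ell$ in (7.2) gives $\int e^{n\ell}d\theta\le e^{o(p^2)}/D_K$.

The set where all these coordinates are at most $1/p$ in modulus has volume $(2/p)^p/D_K$. On it $\|V_\theta\|_K\le2$, because the Lagrange polynomials of $y$ are bounded by $1$. Lemma 7.2(a) now gives $m_n\ge e^{-o(p^2)}$, so (7.4) holds. The conclusion follows from Lemmas 7.2(b) and 6.1. □

### 7.3. Gaps: a lower bound on the marginal

For the rest of this appendix assume the conditions of Theorem 3.4, so $k=p$. All arguments apply equally along subsequences. Put $O=K\setminus S$, $f_0^n=\prod_if_0(X_i)$, and
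$$u^*=\tfrac12(u_K+u_S)=U^{\rho^*}+\kappa,$$
where $\kappa$ is a constant. On $K$ we have $u^*=u_S/2$, so $\int u^*d\rho^*=\Gamma/4$.

**Lemma 7.4.** *Almost surely, $\liminf p^{-2}\log(m_n/f_0^n)\ge\Gamma/16$.*

*Proof.* Fix a small $\eta>0$. By the variational formula for relative entropy and the Weierstrass theorem, there is a polynomial $q$ with $\int e^qd\nu=1$ and $P_0q\ge P_0\log f_0-\eta$. We construct a set of $\theta$ on which $V_\theta\ge q-o(1)$ on $S$, with Jeffreys measure at least $\exp\{p^2(\Gamma/16-C\eta)\}$. Here $C$ does not depend on $\eta$. Since $n=\mathcal O(p^2)$, the law of large numbers then proves the lemma.

*Step 1: nodes.* Let $s=\lfloor p/2\rfloor$, and let $\bar x_j$ be the $(j-\frac12)/s$ quantile of $\rho^*$. Take any $x_j$ with $|x_j-\bar x_j|\le p^{-6}$. Define
$$A(t)=e^{s(\kappa-\eta)}\prod_{j=1}^s(t-x_j),\qquad a_j=|A'(x_j)|,\qquad b_j(t)=\frac{A(t)}{A'(x_j)(t-x_j)}.$$
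By Lemma 8.5, uniformly,
$$|A|\le e^{s(u^*-\eta+o(1))}\ \text{on }K,\qquad a_j=e^{s(u^*(\bar x_j)-\eta+o(1))}. \tag{7.5}$$
The nodes are at least $cp^{-2}$ from each other and from $\pm1$. So $b_j=1+\mathcal O(p^{-2})$ on $U_j=[x_j-p^{-5},x_j+p^{-5}]$. Off $U_j$ we have $|b_j|\le p^5|A|/a_j$. In particular, $|b_j|\le e^{2\eta s}(1+|A|)$ on $K$.

*Step 2: a cell of densities.* Let $\mathcal T=\{j:u^*(\bar x_j)\ge3\eta\}$. For $j\in\mathcal T$ and large $p$, we have $a_j\ge e^{\eta s}$ and $U_j\cap S=\emptyset$. Put $h_j=\log(a_j/p^2)=\mathcal O(p)$, and consider
$$\tilde V=q-A^2+\sum_{j\in\mathcal T}h_jb_j^2+\Xi .$$
Here $\Xi$ is any linear combination, with coefficients at most $e^{-3\eta p}$ in modulus, of the following $N$ polynomials: $b_j^2$ and $Ab_j$ for $j\le s$, then $A^2$, and also $tA(t)^2$ if $p$ is odd.

By Step 1, uniformly on $K$,
$$\tilde V=q-(1+o(1))A^2+\sum_{j\in\mathcal T}h_j1_{U_j}+o(1). \tag{7.6}$$
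On $U_j$ we have $A^2=(1+o(1))a_j^2(t-x_j)^2$, so $\int_{U_j}e^{\tilde V}d\nu=\mathcal O(p^{-2})$ for $j\in\mathcal T$. On $S$ we have $\tilde V=q+o(1)$. Hence $c\le\int e^{\tilde V}d\nu\le1+o(1)$.

Let $\mathcal C_x$ be the set of $\theta$ obtained by normalizing these functions $e^{\tilde V}$. On $\mathcal C_x$ we have $V_\theta\ge q-o(1)$ on $S$, as required.

*Step 3: the measure of a cell.* Write $\Delta_x=\prod_{i<j}|x_i-x_j|$. For polynomials of degree below $2s$, the map from coefficients to values and derivatives at the nodes has determinant $\pm\Delta_x^4$. The values and derivatives of the polynomials $b_j^2,Ab_j$ form a triangular matrix with determinant $\pm\prod_ja_j$. The remaining one or two polynomials have leading coefficient $e^{\mathcal O(p)}$. Two polynomials $\tilde V$ that give the same $\theta$ differ by a constant that is $o(1)$. Therefore
$$|\mathcal C_x|\ge e^{-C\eta p^2}\Delta_x^{-4}\prod_ja_j .$$

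Put $w_j=1/a_j$ for $j\in\mathcal T$ and $w_j=e^{-3\eta s}$ otherwise, so that $e^{-5\eta s}\le a_jw_j\le1$. By (7.6), each of the two intervals where $w_j/2\le|t-x_j|\le w_j$ has $P_\theta$-mass at least $e^{-2\eta p}$.

Restrict (2.1) to configurations with one point in each of these $2s$ intervals. Place the remaining one or two points in subintervals of $S$ of length $p^{-3}$, at distance at least $p^{-3}$ from each other and from all $U_j$. This gives
$$\sqrt{\det F}\ge e^{-C\eta p^2}\Delta_x^4\prod_jw_j\quad\text{on }\mathcal C_x .$$
Multiplying the two bounds yields $\Pi_J(\mathcal C_x)\ge e^{-C\eta p^2}$.

*Step 4: the number of cells.* For $j\in\mathcal T$, let $x_j$ range over a grid of mesh $e^{-s(u^*(\bar x_j)-2\eta)}$ within $p^{-6}$ of $\bar x_j$. Put $x_j=\bar x_j$ otherwise.

If $x_j\ne x_j'$, then by (7.5) and (7.6), $V_\theta(x_j)$ is bounded below on $\mathcal C_x$ and tends uniformly to $-\infty$ on $\mathcal C_{x'}$. So the cells are disjoint. The logarithm of their number is at least
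$$s^2\int u^*d\rho^*-C\eta p^2\ge p^2(\Gamma/16-C'\eta).\qquad\square$$

### 7.4. Gaps: an upper bound on Jeffreys volume

Take $B_n$ from Lemma 7.1 with $\bar\delta_n=(N/n)^{1/4}$. Define the nonrandom quantities
$$L=2B_n(1+p^3)=e^{o(p)},\qquad\mathcal B=\{\theta:\|V_\theta\|_S\le L/2\}.$$
By Lemma 8.4(a) and Cauchy's estimates, $\{\|V_\theta\|_S\le t\}$ has volume at most $(e^{Cp}t)^p$. Also $\det F\le1$. So by (7.2), almost surely for large $n$,
$$\int_{\mathcal B^c}e^{n\ell}d\Pi_J\le\sum_{j\ge p^3}e^{-nj}\{e^{Cp}(j+2)\}^p\le e^{-p^3}. \tag{7.7}$$
On $\mathcal B$ we have $\|V_\theta\|_K\le e^{Cp}$, and then $\max_KV_\theta\le Cp$ by (7.1).

Call $(\theta,y)\in\mathcal B\times K^N$ *admissible* if $V_\theta(y_j)\ge-L/2$ for all $j$. Its *bumps* are the components of $\{x\in K:V_\theta\ge-L\}$ that meet $S\cup\{y_0,\dots,y_p\}$. There are at most $p$ bumps. Each has length at least $e^{-Cp}$, by the Markov inequality. Their union $E$ contains $S$ and all the $y_j$. Define
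$$H=\sum_{\text{bumps }I}\log\frac2{|I|},\qquad D=\max_{z\in E^N}|\Delta(z)|,\qquad\Phi=H+\log\frac{|\Delta(y)|}D\le H .$$

**Lemma 7.5.** *For any Borel set $\mathcal A$ of pairs, with sections $\mathcal A_\theta$,*
$$\int_{\mathcal B}Q_\theta(\mathcal A_\theta)\,\Pi_J(d\theta)\le1+e^{o(p^2)}\,\sup_{\mathcal A}e^\Phi\;\sup_{\theta\in\mathcal B}P_\theta^N(\mathcal A_\theta)^{1/2},$$
*where the first supremum is over admissible pairs.*

*Proof.* By (2.1),
$$Q_\theta(\mathcal A_\theta)\sqrt{\det F}\le\Big(\int_{\mathcal A_\theta}\Delta^2dP_\theta^N\Big)^{1/2}.$$
The inadmissible $y$ have $P_\theta^N$-measure at most $Ne^{-L/2}$. They contribute $o(1)$ in total, since $L\ge p^3$ and both $|\Delta|$ and $|\mathcal B|$ are at most $e^{Cp^2}$. For admissible pairs, $|\Delta(y)|\le e^\Phi\Psi(\theta)$, where $\Psi(\theta)=\sup_yDe^{-H}$. So it suffices to prove
$$\int_{\mathcal B}\Psi\,d\theta\le e^{o(p^2)}. \tag{7.8}$$

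For a bump $I$, define the integer $r\in[1,Cp]$ by $2^{-r}\le|I|/(4p)<2^{1-r}$. Let $I'$ be the largest subinterval of $I$ with endpoints in $2^{-r}\mathbb Z$. Call the list of pairs $(r,I')$ the *code* of $(\theta,y)$.

Give a code the weight $\prod4p2^{-r}$, which is at least $e^{-H}$. For each $r$ there are at most $24p2^r$ possible intervals $I'$. So the total weight of all codes is at most $\sum_{j\le p}(Cp^3)^j=e^{\mathcal O(p\log p)}$.

Fix a code, and let $z$ maximize $|\Delta|$ over the union of its intervals. For any pair with this code, the increasing piecewise affine map taking each $I$ onto $I'$ has slope at least $1-1/(2p)$, both on and between the bumps. Hence $D\le e^{Cp}|\Delta(z)|$.

For such a pair we also have $|V_\theta(z_j)-V_\theta(z_0)|\le2L$ for all $j$. These inequalities confine $\theta$ to a set of volume $(4L)^p/|\Delta(z)|$. So the code contributes at most $e^{Cp}(4L)^p$ times its weight to the integral. Summing over codes proves (7.8). □

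### 7.5. Gaps: the configurations of largest volume

**Lemma 7.6.** *Consider admissible pairs along a subsequence, with $\liminf\Phi/p^2\ge\Gamma/16$. Then $\Phi/p^2\to\Gamma/16$, and the following hold.*

*(a) If $|c_p|\le L$, then $p^{-1}\log|V_\theta-c_p|\to u^*$ in $L^1_{\rm loc}(\mathbb C)$. Hence the zero counting measure of $V_\theta-c_p$, divided by $p$, tends vaguely to $\rho^*$.*

*(b) If $a'<\frac14\min_Ju_S$, then $J$ contains $(\frac14\mu_K(J)+o(1))p$ bumps shorter than $e^{-a'p}$.*

*(c) The empirical distribution of $y$ tends weakly to $\rho^*$.*

*Proof.* It is enough to prove the claims along a further subsequence of any subsequence, so we pass to subsequences freely.

*Step 1: an energy inequality.* Put $R=V_\theta+L$. Then $p^{-1}\log|R|\le u_S+o(1)$ on $\mathbb C$, and $\max_KR\ge1$. By Lemma 8.4(b), we may assume that $p^{-1}\log|R|\to v$ in $L^1_{\rm loc}$, with $v\le u_S$ subharmonic.

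Let $I_1,I_2,\dots$ be the bumps that do not contain $\pm1$. The omitted bumps contribute $\mathcal O(p)$ to $H$. Choose $x_j\in I_j$ with $R(x_j)\ge1$, and assume $\frac2p\sum_j\delta_{x_j}\to\lambda$ weakly.

The endpoints of the $I_j$ are zeros of $R$. By interlacing, their counting measure divided by $p$ also tends to $\lambda$. Let $R_1$ be $R$ divided by the monic polynomial with these zeros. Then $p^{-1}\log|R_1|\to w$ in $L^1_{\rm loc}$, where $w$ is subharmonic and $v=w+U^\lambda$.

Let $d_{ij}=\mathrm{diam}(I_i\cup I_j)$. For each $j$,
$$0\le\log R(x_j)\le\log|R_1(x_j)|+2\sum_i\log d_{ij}.$$
Sum over $j$, and apply Lemma 8.4(b) with continuous functions decreasing to $w$ on $K$. This gives
$$\limsup\Big(\frac{4H}{p^2}+\mathcal E_p\Big)\le\int w\,d\lambda,\qquad\mathcal E_p=\frac4{p^2}\sum_{i\ne j}\log\frac1{d_{ij}}. \tag{7.9}$$
We have $0\le d_{ij}-|x_i-x_j|\le|I_i|+|I_j|$ and $\sum_j|I_j|\le2$. So if $d_{ij}$ is replaced by $\max(d_{ij},r)$ for fixed $r>0$, then $\mathcal E_p$ converges to the correspondingly truncated energy of $\lambda$. Hence $\liminf\mathcal E_p\ge\mathcal E(\lambda)$. By (7.9), $\mathcal E(\lambda)$ is finite, and $\int w\,d\lambda=\int v\,d\lambda+\mathcal E(\lambda)$.

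*Step 2: completing the square.* Let $G\lambda$ be the Green potential, in $\mathbb C\setminus S$, of the restriction of $\lambda$ to $O$. Let $\|\cdot\|_G^2$ be the associated energy.

The function $u_S-u_K$ is bounded, nonnegative, superharmonic off $S$ and zero on $S$. So it equals $G\mu_K$. In particular, $G\mu_K=u_S$ on $O$ and $\|\mu_K\|_G^2=\Gamma$.

By the Riesz decomposition, $u_S-v=G\lambda+h$ off $S$, with $h\ge0$ superharmonic. Since $v\le0$ on $S$,
$$\int v\,d\lambda\le\int_O(u_S-G\lambda-h)\,d\lambda=\frac\Gamma4-\big\|\lambda-\tfrac12\mu_K\big\|_G^2-\int_Oh\,d\lambda .$$
But $\liminf4H/p^2\ge\Gamma/4$ by hypothesis. Together with (7.9), this forces
$$\lambda=\tfrac12\mu_K\ \text{on }O,\qquad\frac H{p^2}\to\frac\Gamma{16},\qquad\mathcal E_p\to\mathcal E(\lambda),\qquad\log\frac{|\Delta(y)|}D=o(p^2). \tag{7.10}$$
Also $h$ vanishes somewhere in the connected set $\mathbb C\setminus S$, so $h\equiv0$. Therefore $v=u_S-\frac12G\mu_K=u^*$.

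Since $u^*>0$ almost everywhere and $L=e^{o(p)}$, we get $p^{-1}\log|V_\theta-c_p|\to u^*$ locally in measure. The compactness in Lemma 8.4(b) upgrades this to (a).

*Step 3: widths.* Because $R$ vanishes at both ends of $I_j$, we have $1\le|I_j|^2\max_{I_j}|R''|$. If $|I_j|\le1/p$, Cauchy's estimate on discs of radius $1/p$ and Lemma 8.4(b) give, uniformly in $j$,
$$\log(1/|I_j|)\le\tfrac p2u^*(x_j)+o(p).$$
This is trivial for longer bumps. By (7.10), both sides sum to $p^2\Gamma/16+o(p^2)$. So for each $\epsilon>0$, they differ by more than $\epsilon p$ for only $o(p)$ indices. The interval $J$ contains $\frac p2\lambda(J)+o(p)$ bumps, and $u^*=u_S/2$ there. This proves (b).

*Step 4: a lower bound for $D$.* Let $O_\delta=\{x\in K:\mathr m{dist}(x,S)\ge\delta\}$. Form $z\in E^N$ from the two trisection points of each $I_j\subset O_\delta$. Put the remaining points at the quantiles, as in Lemma 8.5, of the normalized restriction of $\rho^*$ to $S$. The empirical distribution of $z$ tends to
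$$\rho_\delta=\rho^*|_{O_\delta}+c_\delta\rho^*|_S,$$
where $c_\delta\to1$ as $\delta\to0$.

Pairs of trisection points of the same bump contribute at least $-H-Cp$ to $\log|\Delta(z)|$. Trisection points of different bumps are at least $d_{ij}/3$ apart. Since $\mathcal E_p\to\mathcal E(\lambda)$,
$$\lim_{r\to0}\limsup_p\,p^{-2}\sum_{i\ne j}\{\log(3r/d_{ij})\}_+=0 .$$
So close pairs from different bumps contribute negligibly. The same holds for close pairs in $S$, by the spacing in Lemma 8.5. Hence all the remaining pairs contribute $-\frac12p^2\mathcal E(\rho_\delta)+o(p^2)$. Letting $\delta\to0$ and using (7.10),
$$\liminf\frac{\log|\Delta(y)|}{p^2}=\liminf\frac{\log D}{p^2}\ge-\frac12\mathcal E(\rho^*)-\frac\Gamma{16}. \tag{7.11}$$

*Step 5: an upper bound for $\Delta(y)$.* Let the empirical distribution of $y$ tend to $\rho$. By (7.11) and lower semicontinuity, $\mathcal E(\rho)<\infty$, so $\rho$ has no atoms. Divide $K$ into short intervals of equal length.

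Let $\omega$ be one of them, not at an end of $K$, and suppose it contains $m$ of the $y_j$. Take an open disc $B$ concentric with $\omega$, containing its closure and only slightly larger, with diameter below $1$.

The polynomial $W=L-V_\theta$ is positive on $K$, so its zeros in $B$ occur in conjugate pairs. Thus $W=|A|^2W_1$ on the real line, where $A$ is a monic complex polynomial of some degree $r$ and $W_1$ has no zeros in $B$. By (a), $2r/p\to\rho^*(B)$. The harmonic functions $p^{-1}\log|W_1|$ converge in $L^1(B)$, and hence uniformly on $\omega$, to
$$u^*-U^{\rho^*|_B}\ge u^*.$$
Put $u_\omega=\inf_\omega u^*\ge0$. Since $W(y_j)\le2L$,
$$|A(y_j)|\le e^{-p(u_\omega-o(1))/2}\qquad\text{for }y_j\in\omega .$$

Compute the Vandermonde determinant of these $m$ points in the following monic basis: $x^i$ for $i<r$, then $x^{i-r}A$ for $r\le i<2r$, and $x^{i-2r}A^2$ for $i\ge2r$. The total power of $A$ is $(m-r)_++(m-2r)_+\ge2m-3r$. So the logarithm of the modulus of the determinant is at most
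$$-\tfrac p2u_\omega(2m-3r)+o(p^2)=-p^2u_\omega\big\{\rho(\omega)-\tfrac34\rho^*(B)\big\}+o(p^2).$$

Shrink $B$ so that $\rho^*(B)\to\rho^*(\omega)$, and sum over $\omega$. For the two end intervals, bound the determinant by $1$. By upper semicontinuity, pairs in different intervals contribute asymptotically at most $\frac12p^2\iint\log|x-x'|\,d\rho\,d\rho$, the integral being over such pairs. Letting the mesh tend to zero gives
$$\limsup\frac{\log|\Delta(y)|}{p^2}\le-\frac12\mathcal E(\rho)-\int u^*d\rho+\frac34\int u^*d\rho^*.$$
Since $u^*=U^{\rho^*}+\kappa$, the right side equals
$$-\tfrac12\mathcal E(\rho^*)-\frac\Gamma{16}-\tfrac12\mathcal E(\rho-\rho^*).$$
By (7.11), $\mathcal E(\rho-\rho^*)\le0$. So $\rho=\rho^*$ by Lemma 8.4(c), which proves (c). □

*Proof of Theorem 3.4.* Write $\Lambda(\mathcal A)$ for the left side in Lemma 7.5. The expectation of $e^{n\ell(\theta)}/f_0^n$ under $P_0$ is at most $1$. So for any nonrandom sequence of sets $\mathcal A$, Markov's inequality and the Borel–Cantelli lemma give
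$$\int_{\mathcal B}Q_\theta(\mathcal A_\theta)\frac{e^{n\ell(\theta)}}{f_0^n}\,\Pi_J(d\theta)\le n^2\Lambda(\mathcal A) \tag{7.12}$$
eventually, almost surely. By (7.7) and $\log f_0^n=\mathcal O(n)$, the set $\mathcal B^c$ is negligible.

Lemma 7.6 implies $\sup\Phi\le p^2(\Gamma/16+o(1))$. Taking $\mathcal A$ to be all pairs, Lemmas 7.4 and 7.5 prove (i). They also show that
$$\Lambda(\mathcal A)\le e^{p^2(\Gamma/16-c)}\text{ for some }c>0\quad\Longrightarrow\quad\mathrm E_nQ_\theta(\mathcal A_\theta)\to0\ \text{almost surely}. \tag{7.13}$$

Fix $\epsilon>0$ and $a<a'<\frac14\min_Ju_S$. Let $\mathcal A_1$ consist of the inadmissible pairs and those with at least one of these properties:

- $|N^{-1}\sum_jg(y_j)-\rho^*g|>\epsilon$;
- $V_\theta-ap$ has more than $(\frac12\mu_K(J)+\epsilon)p$ zeros in $J$, counted with multiplicity;
- fewer than $(\frac14\mu_K(J)-\epsilon)p$ bumps in $J$ are shorter than $e^{-a'p}$.

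By Lemma 7.6, $\sup_{\mathcal A_1}\Phi\le p^2(\Gamma/16-c)$ for large $p$. So (7.13) applies to $\mathcal A_1$, and (ii) follows.

Next consider the components of $\{V_\theta\ge-L\}$ that are shorter than $e^{-a'p}$ and on which $f_\theta\le e^{ap}$. Their total $P_\theta$-mass is at most $Cpe^{-(a'-a)p}$. Let $\mathcal A_2$ be the set of pairs for which at least $\epsilon p$ of the $y_j$ lie in these components. Its sections have $P_\theta^N$-measure at most
$$2^N\big(Cpe^{-(a'-a)p}\big)^{\epsilon p}\le e^{-cp^2}.$$
By Lemma 7.5, (7.13) applies to $\mathcal A_2$ as well.

Every bump in $J$ contains some $y_j$. So outside $\mathcal A_1\cup\mathcal A_2$, at least $(\frac14\mu_K(J)-2\epsilon)p$ bumps in $J$ contain a point where $f_\theta>e^{ap}$. The bound on the zeros limits the number of components in (iii) to $(\frac14\mu_K(J)+\epsilon)p+1$. This proves (iii).

Theorem 3.1, whose proof used only part (ii), is now available. Let $g$ be twice continuously differentiable and zero on $S$. By Jackson's theorem, its approximation error is $\mathcal O(p^{-2})=o(r_n)$. Since $\sigma^2(g)=0$ and $r_n=\mathcal O(p/n)$, (3.1) gives
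$$P_\theta g=\big(\tfrac14\mu_Kg+o_\Pi(1)\big)p/n .$$
Bounding $1_J$ above and below by such functions proves (iv). □

## 8. Appendix C: Useful lemmas

The first four lemmas are known results.

**Lemma 8.1.** *Let $K$ be a convex body and $q$ a polynomial of degree at most $k$.*

*(Markov inequality; Wilhelmsen, 1974.) $\|\nabla q\|_K\le C_Kk^2\|q\|_K$.*

*(Remez inequality; Brudnyi and Ganzburg, 1973.) If $A\subset K$ and $|A|\ge(1-\epsilon)|K|$ with $\epsilon<1$, then*
$$\|q\|_K\le\mathsf T_k\Big(\frac{1+\epsilon^{1/d}}{1-\epsilon^{1/d}}\Big)\|q\|_A,$$
*where $\mathsf T_k$ is the Chebyshev polynomial. The factor is $e^{o(k)}$ as $\epsilon\to0$.*

Under GS we apply these to each interval of $S$.

**Lemma 8.2** (Vapnik–Chervonenkis inequality; Devroye et al., 1996, Chapters 12 and 13). *The sets $\{q>0\}$, $q\in\mathcal V$, have VC dimension at most $N$. For $n>2N$,*
$$\Pr(\delta_n>\epsilon)\le8(en/N)^Ne^{-n\epsilon^2/32}.$$

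**Lemma 8.3** (Berman et al., 2011). *If $y^{(k)}\in K^N$ and $|\Delta(y^{(k)})|\ge e^{-o(kN)}D_K$, then the empirical distribution of $y^{(k)}$ converges weakly to the pluripotential equilibrium measure $\mu_K$ of $K\subset\mathbb C^d$.*

**Lemma 8.4.** *Let $S$ be a finite union of nondegenerate compact intervals.*

*(a) A polynomial of degree at most $p$ satisfies $|q|\le\|q\|_Se^{pu_S}$ on $\mathbb C$. Also $\mu_S(I)\le C|I|^{1/2}$ for all intervals $I$.*

*(b) A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$. Any $L^1_{\rm loc}$ limit of subharmonic functions $v_p$ has a subharmonic representative $v$. If $\varphi\ge v$ is continuous on a compact set, then $v_p\le\varphi+o(1)$ uniformly there.*

*(c) A nonnegative superharmonic function on $\mathbb C\setminus S$ is the Green potential of its Riesz measure plus a nonnegative harmonic function. The difference of two distinct measures of finite Green energy has positive Green energy. The same holds for $\mathcal E$ and compactly supported probability measures.*

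For (a) and (c), see Ransford (1995) and Saff and Totik (1997). For (b), see Hörmander (1990), Section 4.1.

**Lemma 8.5.** *Let $\rho$ be a probability measure on $[-1,1]$ with $\rho(I)\le C|I|^{1/2}$ for all intervals $I$. Let $\bar x_j$ be its $(j-\frac12)/s$ quantile, chosen in its support, and let $|x_j-\bar x_j|\le s^{-3}$ for $j\le s$. For large $s$, $|x_i-x_j|\ge c(i-j)^2/s^2$. Uniformly in $j$ and $t\in[-1,1]$,*
$$\frac1s\sum_i\log|t-x_i|\le U^\rho(t)+o(1),\qquad\frac1s\sum_{i\ne j}\log|x_j-x_i|=U^\rho(\bar x_j)+o(1).$$

*Proof.* The spacing follows from $|i-j|/s\le C|\bar x_i-\bar x_j|^{1/2}$. If $\log|\cdot|$ is replaced by $\log\max(|\cdot|,r)$, both sums approach the corresponding integrals uniformly. The replacement increases the first sum. It changes the integrals by $\mathcal O(\sqrt r)$ and, by the spacing, changes the second sum by $\mathcal O(\sqrt r)$. Let $r\to0$. □
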